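# WHEN IS AN M ROBUSTIFIED REGRESSION ADDITIVE?

Claude

*Autonomous unpublished manuscript*

*Abstract*: M type estimators of additive models are usually justified by symmetry of the errors. Without symmetry their target depends on the score function, and it can be additive for one score but not for another. We determine when it is additive regardless of the odd score. For conditional laws that vary continuously over a cube, this happens exactly when there is one regressor such that, at each of its values, the errors about an additive function are either all symmetric or identically distributed. Studentizing by a local scale adds one further case, the additive location-scale model. These results need no moments or densities, and the score need only range over an arbitrarily small eight-parameter family with well-defined M-locations. They follow from an independence theorem: as the score varies, the M-locations of finitely many asymmetric laws jointly fill an open set, unless two of the laws are translates or mirror images. We also characterize when M type marginal integration is Fisher consistent for all increasing scores. This is done over all designs for general errors, and at a fixed design for location-scale errors with a finite mean and for a class of one-sided analytic error densities.

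*Short Running Title.* Additivity of M-Regression

*Key words and phrases*: asymmetric errors, Fisher consistency, heteroscedasticity, marginal integration, M estimator, score function.

## 1. Introduction

Additive modelling describes a multivariate regression by a few curves, and M-estimation protects those curves against outlying responses. Combining the two presumes that the function estimated by the robust method is itself additive.

Let $Y$ be a response and $\mathbf X\in[0,1]^d$ a vector of regressors, with $d\ge2$. Write $F_{\mathbf x}$ for the law of $Y$ given $\mathbf X=\mathbf x$. A function is additive if it has the form

$$m(\mathbf x)=\mu+\sum_{\alpha=1}^d m_\alpha(x_\alpha).\tag{1}$$

For an odd bounded score $\Psi$, a local M-smoother estimates the M-regression function $m^\Psi$, which satisfies

$$\int\Psi\{y-m^\Psi(\mathbf x)\}\,dF_{\mathbf x}(y)=0.\tag{2}$$

Tamine, Härdle and Yang (2002) estimate $m_\alpha$ by marginal integration of such a smoother. They assume that $F_{\mathbf x}$ is symmetric about $m(\mathbf x)$, and remark that without symmetry the solution of (2) can still serve as a location parameter. This raises the question of when that parameter is still additive.

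Later work on these estimators also secures additivity by assumption. Boente and Martínez (2017) take symmetric errors with a varying scale. Kong, Linton and Xia (2010) postulate that the M-regression function of one given loss is additive. In linear regression, symmetric errors and identically distributed errors are the two classical conditions under which all M-estimators target the same slopes. Carroll and Welsh (1988) and Baldauf and Santos Silva (2012) showed that skewness combined with heteroscedasticity can destroy this property. Lei, Bickel and El Karoui (2018, Section 2.3) prove that each condition is sufficient, and remark that otherwise the target depends on the loss. We know of no proof of a converse, even in the linear model.

Our first aim is to find the exact condition for additivity. Since the score is chosen by the statistician, we ask that additivity survive a change of score. This leads us to study the relations that M-locations of different laws can satisfy identically in $\Psi$, and we show that translation and reflection are the only source of them. The range of the location measures of a single asymmetric law was studied by Doksum (1975) and Bickel and Lehmann (1975). Barczy and Páles (2023) solve the dual problem of when two scores agree on all samples.

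Our second aim is to decide when marginal integration recovers the components. This is a separate question, because integration may average a non-additive term away.

Section 2 contains the independence theorem. Section 3 applies it to additivity, for conditional laws that are continuous in $\mathbf x$. Section 4 treats marginal integration, and Section 5 gives examples. Assumptions and proofs are collected in the Appendix. All results concern the population functionals that the estimators target.

## 2. M-location as a function of the score

### 2.1 Functional setting

A *score* is an odd, twice continuously differentiable function $\Psi$ such that $\Psi$, $\Psi'$ and $\Psi''$ are bounded. Put $\rho(u)=\int_0^u\Psi$ and, for a probability law $G$ on $\mathbb R$,

$$L(\theta)=\int\{\rho(y-\theta)-\rho(y)\}\,dG(y).$$

We call $\Psi$ *regular* at $G$ if there is a point $T$ with $L''(T)>0$ and $\inf_{|\theta-T|\ge r}L(\theta)>L(T)$ for every $r>0$. This point is the *M-location* $T_\Psi(G)$, and it solves $\int\Psi(y-T)\,dG(y)=0$.

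A score is *increasing* if $\Psi'>0$ everywhere. Such a score is regular at every law. Redescending scores are also allowed, and for them regularity specifies which root is meant.

Two laws are *congruent* if one is the image of the other under a map $y\mapsto a\pm y$. A law is *asymmetric* if it has no centre of symmetry. Since $\rho$ is even, we have, identifying variables with their laws,

$$T_\Psi(a\pm Y)=a\pm T_\Psi(Y).\tag{3}$$

In particular, the M-location of a symmetric law is its centre.

Given a score $\Psi_0$ and $\delta>0$, let $\mathcal S_k(\Psi_0,\delta)$ be the family

$$\Psi_{\eta,\xi}(u)=\Psi_0(u)+e^{-u^2}\sum_{i=1}^k\eta_i\sin(\xi_iu),\qquad|\eta_i|<\delta,\quad0<\xi_i<1.\tag{4}$$

If $\Psi_0$ is regular at $G$ and $\delta$ is small, so is every member of this family (see A.1).

### 2.2 Independence of M-locations

**Theorem 1** *Let $G_1,\dots,G_k$ be asymmetric probability laws, no two of them congruent, and let $\Psi_0$ be regular at each. For every sufficiently small $\delta>0$ there are $\xi_1,\dots,\xi_k\in(0,1)$ such that the map*

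$$\eta\mapsto\bigl(T_{\Psi_{\eta,\xi}}(G_1),\dots,T_{\Psi_{\eta,\xi}}(G_k)\bigr)$$

*has a nonsingular Jacobian at some point of $(-\delta,\delta)^k$. Its range therefore contains a nonempty open subset of $\mathbb R^k$.*

By (3), neither condition on the laws can be dropped. The laws may be discrete or have no moments. The theorem implies that the constant $1$ and the functions $\Psi\mapsto T_\Psi(G_j)$ are linearly independent on $\mathcal S_k(\Psi_0,\delta)$.

The case $k=2$ shows that an asymmetric law is determined by its M-locations.

**Corollary 1** *Suppose that every $\Psi\in\mathcal S_2(\Psi_0,\delta)$ is regular at $G$ and $H$ and satisfies $T_\Psi(G)=T_\Psi(H)$. Then $G=H$, or both laws are symmetric about the same point.*

## 3. Additivity of the M-regression function

### 3.1 Model specification

We set $m^\Psi(\mathbf x)=T_\Psi(F_{\mathbf x})$ and fix one eight-parameter family $\mathcal S=\mathcal S_4(\Psi_0,\delta)$. We make two assumptions: (A1), that $F_{\mathbf x}$ is weakly continuous in $\mathbf x$, and (A2), that the scores in $\mathcal S$ are regular at every $F_{\mathbf x}$.

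Under (A1), the second assumption holds whenever $\Psi_0$ is increasing and $\delta$ is small. It holds for all laws when $\Psi_0=\tanh$ and $\delta\le1/80$.

The condition that decides additivity is the following.

**(C)** There are an additive function $m$ and an index $\alpha$ with this property: for each $t\in[0,1]$, the conditional laws of $Y-m(\mathbf x)$ on the slice $\{x_\alpha=t\}$ are either all symmetric about zero or all equal.

Different slices may satisfy different alternatives. On a slice where the errors are symmetric, their law can depend freely on all regressors. On a slice where they are skewed, not even their scale can vary.

### 3.2 Scores with a fixed scale

**Theorem 2** *Under the continuity and regularity assumptions (A1) and (A2), $m^\Psi$ is additive for every $\Psi\in\mathcal S$ if and only if (C) holds.*

*If (C) holds, $m^\Psi$ is additive for every score that is regular at all $F_{\mathbf x}$. If (C) fails, $\Psi_0=\tanh$ and $\delta\le1/80$, then $m^\Psi$ is non-additive for Lebesgue almost every parameter $(\eta,\xi)$ in (4).*

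Thus a single score drawn at random from the tanh family distinguishes the two cases with probability one.

Remark: the same argument settles the linear model. The function $m^\Psi$ is affine for every $\Psi\in\mathcal S$ if and only if the errors about some affine function are all symmetric about zero or all identically distributed (see A.4).

### 3.3 Studentized scores

In practice residuals are divided by a local scale, such as the conditional median absolute deviation. Let $S$ be a functional with $S(a+bY)=|b|S(Y)$, and suppose that $0<s(\mathbf x)=S(F_{\mathbf x})<\infty$ for all $\mathbf x$. The studentized M-regression function is

$$m_S^\Psi(\mathbf x)=s(\mathbf x)\,T_\Psi\bigl(\text{law of }Y/s(\mathbf x)\text{ given }\mathbf X=\mathbf x\bigr).$$

**Theorem 3** *Assume (A1), and assume (A2) for the rescaled laws. Then $m_S^\Psi$ is additive for every $\Psi\in\mathcal S$ if and only if either (C) holds or*

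$$Y=m(\mathbf X)+\sigma(\mathbf X)U,\tag{5}$$

*where $m$ and $\sigma>0$ are both additive and $U$ is independent of $\mathbf X$.*

The answer does not depend on which scale functional is used.

## 4. Fisher consistency of marginal integration

In this section $m$ is a given continuous additive function, for instance the conditional mean. We write $G_{\mathbf x}$ for the conditional law of $\varepsilon=Y-m(\mathbf X)$. Scores are increasing, and a *design* is a positive continuous density of $\mathbf X$.

Let $\mathbf Z$ have the law of $\mathbf X_{(-\alpha)}$, the regressors other than $X_\alpha$. The functional of Tamine, Härdle and Yang is

$$\Gamma_\alpha^\Psi(t)=E\,m^\Psi(t,\mathbf Z)=m_\alpha(t)+E\,T_\Psi(G_{(t,\mathbf Z)})+\text{constant}.\tag{6}$$

We say that it *recovers* $m_\alpha$ if $\Gamma_\alpha^\Psi-m_\alpha$ is constant.

### 4.1 General errors

For comparison we include the global M-fit, which underlies robust backfitting (Boente, Martínez and Salibián-Barrera 2017). It recovers the components if a constant minimizes $E[\rho\{\varepsilon-g(\mathbf X)\}-\rho(\varepsilon)]$ over bounded measurable additive functions $g$.

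**Corollary 2** *Assume the continuity condition (A1).*

*(a) Marginal integration recovers all components, for every design and every increasing score, if and only if the laws $G_{\mathbf x}$ are all equal or all symmetric about one point.*

*(b) At a fixed design, the global M-fit recovers the components for every increasing score if and only if the laws of $\varepsilon$ given $X_\alpha=t$, over all $\alpha$ and $t$, are all equal or all symmetric about one point.*

### 4.2 Marginal integration at a fixed design

By (6), $m_\alpha$ is recovered whenever the distribution of the *random law* $G_{(t,\mathbf Z)}$ does not depend on $t$. We prove the converse in two settings.

The first, assumption (A3), concerns centred errors with bounded variances and analytic densities. Their support must have a finite left endpoint, continuous in $\mathbf x$, and must reach further to the right of zero than to the left. Centred gamma, lognormal, Weibull and right-skewed beta laws with continuously varying parameters all qualify.

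**Theorem 4** *Assume (A1) and the one-sided analytic model (A3), and fix a design. Then $\Gamma_\alpha^\Psi$ recovers $m_\alpha$ for every increasing score if and only if the distribution of $G_{(t,\mathbf Z)}$ does not depend on $t$.*

In the second setting it is enough to vary the tuning constant of one score.

**Theorem 5** *Let $\varepsilon=\sigma(\mathbf X)U$, where $\sigma$ is positive and continuous, and $U$ is asymmetric, independent of $\mathbf X$ and has mean zero. Fix a design and an increasing score $\Psi$, and put $\Psi_c=\Psi(\cdot/c)$.*

*(a) The function $m^{\Psi_c}$ is additive for all $c>0$ if and only if $\sigma$ depends on at most one regressor.*

*(b) The functional $\Gamma_\alpha^{\Psi_c}$ recovers $m_\alpha$ for all $c>0$ if and only if the distribution of $\sigma(t,\mathbf Z)$ does not depend on $t$.*

We have not obtained the corresponding characterization for marginal integration with arbitrary errors at a fixed design.

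## 5. Examples

We take $d=2$ throughout.

*Robustification can destroy additivity.* Let $m$ be continuous and additive, and let $Y-m(\mathbf x)$ have the law

$$\{1-p(\mathbf x)\}N(0,1)+p(\mathbf x)N(b,9),\qquad p(\mathbf x)=(1+x_1+x_2)/20,\quad b>0.$$

The conditional mean $m+bp$ is additive. The third central moment is $p(1-p)b\{(1-2p)b^2+24\}>0$, and the variance is strictly increasing in $p$, so (C) fails. So does (5), because the weight of the wider normal component is an affine invariant. Hence the M-regression function, studentized or not, is non-additive for some scores in every family $\mathcal S$ satisfying (A2).

*Continuity is needed.* Let the regressors be binary. Give $Y$ an asymmetric law $G$ at $(1,1)$, its reflection about zero at $(0,0)$, and laws symmetric about zero at the other two points. Then $m^\Psi(\mathbf x)=(x_1+x_2-1)T_\Psi(G)$ is additive for every increasing score, although (C) fails.

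*An interval of tuning constants is not enough in general.* Let $Y=\sigma_1(X_1)U_1+\sigma_2(X_2)U_2$, where $U_1,U_2,\mathbf X$ are independent, the $U_\alpha$ are skewed, and $|Y|\le R$. If the increasing score $\Psi$ equals $\sinh$ on $[-2R,2R]$, then for every $c\ge1$

$$m^{\Psi_c}(\mathbf x)=\frac c2\log\frac{E(e^{Y/c}\mid\mathbf x)}{E(e^{-Y/c}\mid\mathbf x)}.$$

This is additive because cumulant generating functions add.

*Trimmed means behave differently.* Let $Y=q_1(X_1,V)+q_2(X_2,V)$, with $V$ uniform and independent of $\mathbf X$, and each $q_\alpha$ continuous and increasing in $V$. All conditional quantiles and trimmed means are additive, although the shape of the law may change with both regressors.

*Neither fitting method dominates.* Take $\varepsilon=\{2+\cos2\pi(X_1+X_2)\}U$, with $U$ centred exponential and independent of $\mathbf X$, and the design $1+\frac12\cos(2\pi x_1)\cos(2\pi x_2)$. The marginals are uniform, so marginal integration recovers both components for every increasing score. The law of $\varepsilon$ given $X_1=t$ is asymmetric, with absolute first moment $\{2+\frac14\cos^2(2\pi t)\}E|U|$. By Corollary 2(b), the global fit fails for some score.

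For the reverse, take the uniform design. Let $H_0$ and $H_1$ be distinct gamma laws of mean one, shifted to have mean zero, and set

$$G_{\mathbf x}=\tfrac12(H_0+H_1)+(x_1-\tfrac12)(x_2-\tfrac12)(H_1-H_0).$$

The global fit always recovers the components, by Corollary 2(b). But $G_{(t,Z)}$ is nonrandom only at $t=1/2$, so by Theorem 4 marginal integration fails for some score.

# Appendix

## A.1 Preliminaries

The assumptions are as follows.

- (A1): The map $\mathbf x\mapsto F_{\mathbf x}$ is weakly continuous on $[0,1]^d$.
- (A2): Every score in $\mathcal S=\mathcal S_4(\Psi_0,\delta)$ is regular at every $F_{\mathbf x}$. In Theorem 3 this is required at the conditional laws of $Y/s(\mathbf x)$ instead.
- (A3): Each $G_{\mathbf x}$ has mean zero, and the variances are bounded in $\mathbf x$. Each $G_{\mathbf x}$ has a density that is real analytic on an interval $(-a(\mathbf x),b(\mathbf x))$ and zero outside it. The function $a$ is continuous, and $0<a(\mathbf x)<b(\mathbf x)\le\infty$.

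*Perturbing the score.* Put $\phi_\xi(u)=e^{-u^2}\sin(\xi u)$. These functions, their first two derivatives and their integrals from zero are bounded uniformly in $\xi\in(0,1)$. Replacing $\Psi_0$ by a member of (4) therefore changes $L$ and $L''$ by $O(\delta)$, uniformly in $\theta$ and $G$.

Suppose $\Psi_0$ is regular at $G$, with M-location $T$. There are a compact interval $I$ around $T$ and $\kappa>0$ such that $L''\ge\kappa$ on $I$ and $L\ge L(T)+\kappa$ off the interior of $I$. For small $\delta$, every member of (4) is then regular at $G$, and its M-location is the only root in $I$. By the implicit function theorem this root $T$ is a $C^2$ function of $\eta$, with

$$\frac{\partial T}{\partial\eta_i}=\frac{\ell_G(T;\xi_i)}{\gamma},\qquad\ell_G(\theta;\xi)=\int\phi_\xi(y-\theta)\,dG(y),\qquad\gamma=\int\Psi_{\eta,\xi}'(y-T)\,dG(y)>0.\tag{A.1}$$

*Increasing scores.* For increasing $\Psi$, the integral $\int\Psi(y-\theta)\,dG(y)$ decreases strictly in $\theta$, changes sign, and is weakly continuous in $G$. Hence $T_\Psi$ is weakly continuous.

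If $\Psi_0$ is increasing and (A1) holds, compactness and the convexity of $L$ allow us to take $I=[T-1,T+1]$ with one $\kappa$ for all $F_{\mathbf x}$. This gives (A2) for small $\delta$. Moreover,

$$|\phi_\xi'(u)|\cosh^2u\le(1+2|u|)e^{2|u|-u^2}\le2e^{9/4}<19,$$

so every member of $\mathcal S_4(\tanh,1/80)$ is increasing.

*Odd parts.* Let $\hat G$ be the characteristic function of $G$. Define $A_G(\theta)$ to be the function

$$\omega\mapsto\int\sin\omega(y-\theta)\,dG(y)=\operatorname{Im}\{e^{-i\omega\theta}\hat G(\omega)\},\qquad\omega\in\mathbb R.$$

Primes on $A_G$ denote derivatives in $\theta$ at fixed $\omega$, so that $A_G''=-\omega^2A_G$. The function $A_G(\theta)$ is zero exactly when $G$ is symmetric about $\theta$. We need two facts.

**(F1)** *If a finite sum $\sum_jc_j\ell_{G_j}(\theta_j;\xi)$ vanishes for all $\xi\in(0,1)$, then $\sum_jc_jA_{G_j}(\theta_j)=0$.*

To see this, let $\lambda$ be the corresponding combination of the laws $G_j$ shifted by $-\theta_j$. The sine transform of $e^{-u^2}d\lambda(u)$ is entire and vanishes on $(0,1)$, hence everywhere. That measure is thus symmetric about zero, and so is $\lambda$.

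**(F2)** *If $G$ is asymmetric and $J$ is an open interval, the functions $A_G(\theta)$, $\theta\in J$, span an infinite-dimensional space.*

A finite-dimensional span would be closed under pointwise limits. It would contain all the derivatives $(-\omega^2)^pA_G(\theta)$, $p\ge0$. These are linearly independent, because $A_G(\theta)$ is continuous and not identically zero.

## A.2 Proof of Theorem 1

Take $\delta$ small enough that A.1 applies to all the laws. Write $T_j,\ell_j,\gamma_j,A_j$ for the quantities attached to $G_j$. By (A.1), we must make the matrix $\{\ell_j(T_j;\xi_i)\}_{i,j\le k}$ nonsingular. We use induction on $k$. The case $k=1$ follows from (F1) and asymmetry.

Suppose that we have $\xi_1,\dots,\xi_{k-1}$ and a nonempty open set $V\subset(-\delta,\delta)^{k-1}$ on which, with $\eta_k=0$, the matrix of order $k-1$ is nonsingular. Assume, for a contradiction, that the matrix of order $k$ is singular at every point of $V$ and for every $\xi_k\in(0,1)$.

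There are unique $C^2$ functions $c_1,\dots,c_{k-1}$ on $V$ such that

$$\ell_k(T_k;\xi)=\sum_{j<k}c_j\,\ell_j(T_j;\xi)\tag{A.2}$$

for $\xi=\xi_1,\dots,\xi_{k-1}$. By the assumed singularity, (A.2) holds for all $\xi\in(0,1)$.

After shrinking $V$, we may use $\theta_j=T_j$, $j<k$, as $C^2$ coordinates, and write $T_k=\tau(\theta)$. From (F1), (A.1) and (A.2) we obtain

$$A_k\{\tau(\theta)\}=\sum_{j<k}c_j(\theta)A_j(\theta_j),\qquad\frac{\partial\tau}{\partial\theta_j}=\frac{c_j\gamma_j}{\gamma_k}.\tag{A.3}$$

Since $G_k$ is asymmetric, at each point at least one $c_j$ is nonzero.

*Case 1: two coefficients are nonzero at some point.* The argument here adapts the proof of the classical trisecant lemma of projective geometry. Relabel so that $c_1c_2\ne0$ on an open box. By (A.3), $r=\partial_1\tau/\partial_2\tau$ is well defined there. The operator $\partial_1-r\partial_2$ annihilates $A_k\{\tau(\theta)\}$, so

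$$c_1A_1'(\theta_1)=rc_2A_2'(\theta_2)-\sum_{j<k}(\partial_1c_j-r\partial_2c_j)A_j(\theta_j).$$

Fix $\theta_2,\dots,\theta_{k-1}$, and let $W$ be the span of $A_2'(\theta_2),A_2(\theta_2),\dots,A_{k-1}(\theta_{k-1})$. The last display has the form

$$A_1'(\theta_1)=\beta(\theta_1)A_1(\theta_1)+w(\theta_1),$$

where $\beta$ is a continuous scalar function and $w$ is a continuous function with values in $W$. Solving this linear equation from an initial value $\theta_1^0$ shows that $A_1(\theta_1)$ stays in $W+\mathbb RA_1(\theta_1^0)$. This contradicts (F2).

*Case 2: exactly one coefficient is nonzero at each point.* On a small box it is always the same one, say $c_1$. Fix the other coordinates and write $\theta=\theta_1$, $c=c_1$. On an open interval we then have

$$A_k\{\tau(\theta)\}=c(\theta)A_1(\theta),\qquad c\ne0,\quad\tau'\ne0.$$

Differentiate twice, use $A''=-\omega^2A$, and eliminate $A_k'$ through $\tau'A_k'=c'A_1+cA_1'$. The result is $P_\theta(\omega)A_1+q_\theta A_1'=0$, where

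$$P_\theta(\omega)=c(1-\tau'^2)\omega^2+c'\tau''/\tau'-c'',\qquad q_\theta=c\tau''/\tau'-2c'.$$

Put $R_\theta(\omega)=P_\theta(\omega)-iq_\theta\omega$. Since $A_1'=-\omega\operatorname{Re}\{e^{-i\omega\theta}\hat G_1(\omega)\}$, the identity says that

$$R_\theta(\omega)\,e^{-i\omega\theta}\,\hat G_1(\omega)\quad\text{is real for all real }\omega.\tag{A.4}$$

The polynomial $R_\theta$ is nonzero for at most one $\theta$. Indeed, suppose it is nonzero at $\theta$ and at $\tilde\theta\ne\theta$. Put $Q=R_\theta\bar R_{\tilde\theta}$, where the bar conjugates coefficients. Multiply (A.4) at $\theta$ by its conjugate at $\tilde\theta$. Since $\hat G_1\ne0$ near the origin, we get

$$Q(\omega)=e^{2i(\theta-\tilde\theta)\omega}\,\bar Q(\omega)$$

for small real $\omega$, and hence for all complex $\omega$. Growth along the imaginary axis makes this impossible.

Thus $R_\theta=0$ on an open interval $J$. Its quadratic coefficient gives $\tau'^2=1$, so $\tau=a\pm\theta$. Then $q_\theta=0$ shows that $c$ is constant. Let $H$ be the law of $\pm(Y-a)$ for $Y\sim G_k$, and let $c^*=\pm c$, both with the sign of $\tau'$. We have $A_H(\theta)=c^*A_1(\theta)$ on $J$, that is,

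$$\operatorname{Im}\bigl[e^{-i\omega\theta}\{\hat H(\omega)-c^*\hat G_1(\omega)\}\bigr]=0,\qquad\theta\in J.$$

Hence $\hat H(\omega)=c^*\hat G_1(\omega)$ for $\omega\ne0$. Letting $\omega\to0$ gives $c^*=1$, so $H=G_1$. Then $G_k$ and $G_1$ are congruent, contrary to the hypothesis. This completes the induction.

## A.3 Proof of Corollary 1

If both laws are symmetric, their M-locations are their centres, which therefore agree.

Otherwise, say $G$ is asymmetric. By Theorem 1 with $k=1$, $T_\Psi(G)$ is not constant in $\Psi$, so $H$ is asymmetric too. By Theorem 1 with $k=2$, the two laws are congruent. A reflection would give $T_\Psi(G)=a-T_\Psi(G)$ by (3), making $T_\Psi(G)$ constant. So $H$ is a translate of $G$, and (3) shows that the shift is zero.

## A.4 Proof of Theorems 2 and 3

We treat the two theorems together. For Theorem 2 we put $s\equiv1$, and for Theorem 3 we write $m^\Psi$ in place of $m_S^\Psi$.

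*Sufficiency.* Under (C), equivariance shows that $m^\Psi-m$ is constant on each slice, so it is a function of $x_\alpha$. Under (5), in the studentized case, $m^\Psi-m$ is a constant multiple of $\sigma$. Either way $m^\Psi$ is additive.

*Necessity, step 1.* Put $m=m^{\Psi_0}$, which is additive by hypothesis. Let $H_{\mathbf x}$ be the conditional law of $\{Y-m(\mathbf x)\}/s(\mathbf x)$. Since $T_{\Psi_0}(H_{\mathbf x})=0$, a symmetric $H_{\mathbf x}$ has centre zero. For the same reason, congruent laws among the $H_{\mathbf x}$ are equal or are reflections of each other about zero.

Choose one representative $H$ of each congruence class of asymmetric $H_{\mathbf x}$, and let $\check H$ be its reflection about zero. Define

$$g_H(\mathbf x)=s(\mathbf x)\bigl(1\{H_{\mathbf x}=H\}-1\{H_{\mathbf x}=\check H\}\bigr).$$

Then

$$m^\Psi(\mathbf x)=m(\mathbf x)+\sum_HT_\Psi(H)\,g_H(\mathbf x),\tag{A.5}$$

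and at each point at most one $g_H$ is nonzero.

A function is additive exactly when all its mixed differences in two coordinates vanish. Each such difference involves four points, hence at most four representatives in (A.5). By Theorem 1 their M-locations are linearly independent on $\mathcal S$. Therefore **every $g_H$ is additive**.

*Step 2.* Fix $H$, write $g=g_H$, and let $U\sim H$. We claim that $E_\pm=\{\pm g>0\}$ are closed and that $g$ is continuous on each.

A point $\mathbf x$ lies in $E_+$ exactly when $F_{\mathbf x}$ is the law of $a+bU$, with $b>0$ in Theorem 3 and $b=1$ in Theorem 2. In that case $g(\mathbf x)=b$. Let $\mathbf x_n\to\mathbf x$ with $\mathbf x_n\in E_+$, so that $a_n+b_nU$ converges in law to $F_{\mathbf x}$.

If $b_n=1$, tightness bounds $a_n$, and $F_{\mathbf x}$ is a translate of $H$. In the studentized case $F_{\mathbf x}$ is nondegenerate, since $s(\mathbf x)>0$. The convergence of types theorem (Billingsley 1995, Section 14) states that if $U$ and the limit law of $a_n+b_nU$, $b_n>0$, are nondegenerate, then $a_n\to a$ and $b_n\to b>0$. This proves the claim for $E_+$, and the proof for $E_-$ is the same.

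In particular, $\{g=0\}$ is relatively open, and $\{g=b\}$ is closed for each $b\ne0$.

*Step 3.* Suppose that some $g_H$ has no zero. The cube is connected and $E_+$ is nonempty, so $E_+$ is the whole cube. Then $H_{\mathbf x}\equiv H$, and $s=g_H$ is additive. This is (5), and when $s\equiv1$ it is a case of (C).

Suppose instead that every $g_H$ has a zero. For $g=g_H$ with $g(\mathbf x^0)=0$, additivity gives

$$g(\mathbf x)=\sum_\alpha g_\alpha(x_\alpha),\qquad g_\alpha(t)=g(t,\mathbf x^0_{(-\alpha)}).$$

We show that only one $g_\alpha$ can be nonzero. Assume that $g_\alpha\not\equiv0$ and that $g_\beta(v)=b\ne0$ for some $\beta\ne\alpha$. The zero set of $g_\alpha$ is a nonempty, proper, relatively open subset of $[0,1]$, so it is not closed. Choose $t_n\to t$ with $g_\alpha(t_n)=0\ne g_\alpha(t)$. At the points with $x_\alpha=t_n$, $x_\beta=v$ and all other coordinates as in $\mathbf x^0$, we have $g=b$. At their limit, $g=b+g_\alpha(t)\ne b$. This contradicts step 2.

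So each $g_H$ depends on a single coordinate. The sets $\{g_H\ne0\}$ are nonempty and disjoint, whereas nonempty cylinders over different coordinates intersect. The coordinate $\alpha$ is therefore the same for all $H$.

On a slice $\{x_\alpha=t\}$ there are now two possibilities. If all $g_H$ vanish, every error law is symmetric about zero. If one $g_H$ is a nonzero constant, then $s(\mathbf x)$ and $H_{\mathbf x}$ are both constant on the slice. This is (C).

*The almost everywhere statement.* Let $\Psi_0=\tanh$, which is bounded and analytic in a strip about the real axis. Then $\int\Psi_{\eta,\xi}(y-\theta)\,dF_{\mathbf x}(y)$ is real analytic in $(\theta,\eta,\xi)$, with negative derivative in $\theta$. Hence $m^\Psi(\mathbf x)$ is real analytic on the connected parameter box. If (C) fails, some mixed difference is not identically zero on that box, and its zero set has Lebesgue measure zero.

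*The remark on linear models.* Affine functions are characterized by relations among three collinear points. The argument of step 1 then shows that each $g_H$ is affine. It takes values in $\{0,\pm1\}$, so it is constant. The converse follows from (3).

## A.5 Proof of Corollary 2

(a) Put $b_\Psi(\mathbf x)=T_\Psi(G_{\mathbf x})$, a continuous function. By (6), recovery of $m_\alpha$ means that $E\{b_\Psi(t,\mathbf Z)-b_\Psi(t',\mathbf Z)\}=0$ for all $t,t'$. This holds for every design exactly when $b_\Psi$ does not depend on $x_\alpha$. It holds for every $\alpha$ as well exactly when $b_\Psi$ is constant. Corollary 1, applied to the tanh family, gives necessity, and sufficiency is immediate.

(b) The criterion is convex. A constant $c$ minimizes it exactly when $E\{\Psi(\varepsilon-c)\mid X_\alpha\}=0$ almost surely for every $\alpha$. The laws of $\varepsilon$ given $X_\alpha=t$ are weakly continuous in $t$, so this says that they all have M-location $c$. Corollary 1 applies again.

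## A.6 Proof of Theorem 4

Sufficiency follows from (6). For necessity, fix $t,t'$ and let $\nu$ be the difference of the distributions of $G_{(t,\mathbf Z)}$ and $G_{(t',\mathbf Z)}$. It is a signed measure of total mass zero on the weakly compact set $K=\{G_{\mathbf x}:\mathbf x\in[0,1]^d\}$, and

$$\int T_\Psi(G)\,d\nu(G)=0\quad\text{for every increasing score }\Psi.\tag{A.6}$$

Suppose that $\nu\ne0$. Let $\mathbf x^*$ maximize $a$ over the compact set of points with $G_{\mathbf x}\in\operatorname{supp}|\nu|$, and put $a^*=a(\mathbf x^*)$. Every law in $\operatorname{supp}|\nu|$ is concentrated on $[-a^*,\infty)$.

Let $\phi$ be smooth with compact support in $(a^*,\infty)$. For $|\eta|\,\|\phi'\|_\infty\le1/2$, put

$$\psi_\eta(u)=u+\eta\{\phi(u)-\phi(-u)\}.$$

Then $\psi_\eta'\ge1/2$. Since $G$ has mean zero, the root $\theta_\eta(G)$ of $\int\psi_\eta(y-\theta)\,dG(y)=0$ satisfies $|\theta_\eta|\le|\eta|\,\|\phi\|_\infty$.

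We first extend (A.6) to this unbounded function. Take an increasing score $\chi$ with $\chi'\le1$ and $\chi(u)=u$ on $[-1,1]$, and replace the term $u$ in $\psi_\eta$ by $N\chi(u/N)$. For large $N$ the result is an increasing score that differs from $\psi_\eta$ by at most $u^2/N$. The variances are bounded and $\psi_\eta'\ge1/2$, so its M-locations converge to $\theta_\eta$ uniformly on $K$. Hence $\int\theta_\eta\,d\nu=0$.

For small $\eta$, uniformly in $G\in\operatorname{supp}|\nu|$, the term $\phi(\theta_\eta-y)$ vanishes on the support of $G$. Therefore

$$\theta_\eta=\eta\,\Phi_G(\theta_\eta),\qquad\Phi_G(\theta)=\int\phi(y-\theta)\,dG(y).$$

Lagrange's inversion formula is an identity between Taylor coefficients, so it applies to smooth $\Phi_G$. It gives

$$\frac{\partial^k\theta_\eta}{\partial\eta^k}\Big|_{\eta=0}=\frac{d^{k-1}}{d\theta^{k-1}}\Phi_G(\theta)^k\Big|_{\theta=0},\qquad k\ge1.$$

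Each derivative of $\theta_\eta$ is bounded uniformly in $G$, because $1-\eta\Phi_G'\ge1/2$. We may thus differentiate $\int\theta_\eta\,d\nu=0$ under the integral. With $M_k(v)=\int\Phi_G(v)^k\,d\nu(G)$, this yields $M_k^{(k-1)}(0)=0$.

For $v\ge0$ the translate $\phi(\cdot-v)$ is also supported in $(a^*,\infty)$, so $M_k^{(k-1)}(v)=0$. Thus $M_k$ is a polynomial on $[0,\infty)$. It tends to zero at infinity by dominated convergence, so it vanishes. We have shown that

$$\int\Bigl(\int\phi\,dG\Bigr)^kd\nu(G)=0\quad\text{for all }k\ge0\text{ and all such }\phi.\tag{A.7}$$

Choose such functions $\phi_1,\phi_2,\dots$ that determine measures on $(a^*,\infty)$, and let $\Pi(G)=(\int\phi_i\,dG)_{i\ge1}$. Applying (A.7) to linear combinations shows that all mixed moments of the image measure $\Pi_*\nu$ vanish. Since $\Pi(K)$ is compact, the Stone–Weierstrass theorem gives $\Pi_*\nu=0$.

Finally, let $O=\{G\in K:G((a^*,\infty))>0\}$. This set is relatively open, and it contains $G_{\mathbf x^*}$ because $b(\mathbf x^*)>a^*$. Suppose that $G\in O$, $H\in K$ and $\Pi(G)=\Pi(H)$. The two laws then have the same right endpoint. By analyticity their densities agree on the shorter of their two supports, and since both have mass one, $G=H$.

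Consequently $\nu(C)=\Pi_*\nu\{\Pi(C)\}=0$ for every compact $C\subset O$. So $\nu$ vanishes on $O$, which contradicts $G_{\mathbf x^*}\in\operatorname{supp}|\nu|$.

## A.7 Proof of Theorem 5

Let $B(v)$ be the root in $\theta$ of $E\Psi\{e^v(U-\theta)\}=0$. Then $B$ is continuous, and

$$m^{\Psi_c}(\mathbf x)=m(\mathbf x)+\sigma(\mathbf x)\,B\{\log\sigma(\mathbf x)-\log c\}.\tag{A.8}$$

This proves sufficiency in both parts.

As $v\to-\infty$, dominated convergence gives $e^{-v}E\Psi\{e^v(U-\theta)\}\to-\Psi'(0)\theta$, so $B(v)\to0$. As $v\to\infty$, the expectation tends to $\Psi(\infty)E\operatorname{sgn}(U-\theta)$, which has the sign of $-\theta$ for large $|\theta|$. Hence $B$ is bounded.

Next, $B$ is not identically zero. For $0<z<1$,

$$\int_0^\infty r^{-z-1}E\Psi(rU)\,dr=E\{\operatorname{sgn}(U)|U|^z\}\int_0^\infty r^{-z-1}\Psi(r)\,dr,$$

and the last integral is positive and finite. If $B\equiv0$, the left side vanishes. The laws of $U$ and $-U$, restricted to $(0,\infty)$, then have the same Mellin transform on $(0,1)$. They coincide, so $U$ is symmetric, contrary to the hypothesis.

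We now show that a finite signed measure $\nu$ with compact support in $(0,\infty)$ must vanish if

$$\int r\,B(\log r+v)\,d\nu(r)=0\quad\text{for all }v.\tag{A.9}$$

The argument is the Fourier localization familiar from Wiener's Tauberian theory. Let $\lambda$ be the image of $r\,d\nu(r)$ under $r\mapsto-\log r$, so that $B*\lambda=0$. Suppose $\lambda\ne0$. Then the distribution $\hat B$ is supported on the real zeros of the entire function $\hat\lambda$, which are isolated.

Let $\omega_0$ be one of these zeros. Take a Schwartz function $\zeta$ whose Fourier transform equals one near $\omega_0$ and has compact support containing no other zero. The transform of $B*\zeta$ is supported at $\omega_0$, so $B*\zeta$ is a polynomial times an exponential of modulus one. It tends to zero at $-\infty$, so it is zero. Hence $\hat B$ vanishes near every zero, and $B=0$. This contradiction proves that $\nu=0$.

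For (b), apply this to the difference of the laws of $\sigma(t,\mathbf Z)$ and $\sigma(t',\mathbf Z)$, which satisfies (A.9) by (6) and (A.8).

For (a), apply it to the signed sum of the point masses at the four values of $\sigma$ in a mixed difference. It follows that every function of $\sigma$ is additive, in particular $\sigma$ and $\sigma^2$. Write $\sigma=\sum_\alpha\sigma_\alpha$. The mixed difference of $\sigma^2$ in coordinates $\alpha\ne\beta$ is

$$2\{\sigma_\alpha(t)-\sigma_\alpha(t')\}\{\sigma_\beta(v)-\sigma_\beta(v')\}.$$

Since this always vanishes, at most one $\sigma_\alpha$ is nonconstant.
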